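# Small Committees Cover the Pareto Frontier: Optimal Portfolios for All Social Welfare Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning (RL), a policy affects $N$ stakeholders, and the welfare function that should combine their returns is often unknown at training time. A portfolio is a set of policies containing a near-optimal choice for every candidate function. Small portfolios are known for the one-parameter family of $p$-means. For all welfare functions, and even for all weighted sums, the bounds in the portfolio literature are exponential in $N$.

We determine the exact growth rate when rewards are bounded and welfare is applied to expected returns. In the worst case, a portfolio for all monotone welfare functions has size $\Theta(N^k)$ with $k=\lceil\Lambda/\theta\rceil-1$. Here $\Lambda$ measures how much a policy can influence its outcome, and $\theta$ is an explicit function of the accuracy. The bound is attained by running KL-regularized RL once for each committee of at most $k$ stakeholders. We also find the sharp exponent for tabular MDPs and characterize the portfolio size of each individual environment up to logarithmic terms. Finally, we remove the dependence on $N$ for welfare functions of large groups, and we show that alignment with KL penalty $\beta$ and error $\delta$ needs $N^{\Theta(1/(\beta\delta))}$ policies.

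## 1. Introduction

We consider sequential decisions that are made once on behalf of many people. Each of $N$ stakeholders has a reward function, and a decision-maker must choose a single policy. The usual approach in multi-objective reinforcement learning (MORL) is to maximize a social welfare function of the $N$ returns. The difficulty is that the parties rarely agree on that function in advance.

Kim et al. (2025) proposed to postpone the choice. They compute a small portfolio containing an $\alpha$-approximate policy for every generalized $p$-mean with $p\le1$. This resolves uncertainty about one number, the degree of inequality aversion. It leaves open how much each stakeholder should count, how their rewards should be compared, and whether welfare is a $p$-mean at all.

A portfolio that is robust to all of these choices must approximate the whole Pareto frontier. The standard constructions do so with a grid whose size is exponential in $N$, and this cost is a main reason for restricting the welfare function.

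We show that the grid can be replaced by a much smaller family. Choose a committee of a few stakeholders, add up their rewards, and solve the resulting KL-regularized RL problem. Every feasible policy is approximately dominated by one such committee policy, **for all $N$ stakeholders at once**, including those outside the committee. The committee size does not depend on $N$, and no construction has a smaller growth exponent.

### 1.1 Summary of Contributions

Our bounds use the *capacity* $\Lambda$ of the environment (Section 3.4). It is at most $\min\{\ln(|\mathcal S||\mathcal A|),\,H\ln|\mathcal A|\}$ for state space $\mathcal S$, action space $\mathcal A$ and horizon $H$. The accuracy enters through a constant $\theta$, defined in (1).

1. **Exact growth rate.** CommitteePortfolio returns at most $\binom{N+k}{k}$ policies, where $k=\lceil\Lambda/\theta\rceil-1$ (Theorem 4.1). For every accuracy and capacity, $\Omega(N^k)$ policies can be necessary (Theorem 5.1). For fixed accuracy, horizon and number of actions, the algorithm runs in time polynomial in $N$ and $|\mathcal S|$.

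2. **Tabular MDPs.** With $n$ state-action pairs, the worst-case size is $N^{(1+o(1))\ln n/\theta}$, provided that neither of $n,N$ is extremely large relative to the other (Theorem 5.1).

3. **Every environment.** For any fixed dynamics, the worst-case size over rewards is determined by a smoothed coverability coefficient, up to logarithmic terms in the exponent (Theorem 5.2). This gives a necessary and sufficient condition for polynomial-size portfolios.

4. **Large groups.** If welfare depends on the averages of groups that each contain a $\rho$ fraction of the stakeholders, a number of random committees independent of $N$ suffices. The groups need not be known in advance (Theorem 4.4).

5. **Alignment.** With KL penalty $\beta$ and additive error $\delta$, at most $N^{\lceil1/(2\beta\delta)\rceil}$ policies suffice. The exponent is optimal up to a constant factor, even for weighted sums (Theorem 4.5).

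The results need bounded rewards with either a finite condition number or an additive tolerance. They also apply welfare to expected returns. Proposition 5.4 shows that neither restriction can be dropped.

### 1.2 Example

Consider the public health problem that motivates Kim et al. (2025). Each of $n$ beneficiaries is engaged or disengaged, and each week a limited number of them receive a call. Suppose every stakeholder scores each beneficiary in $[0,1]$, according to identity, state and treatment, and cares about the average score.

This MDP has $2^n$ states. However, a policy matters only through what happens to a random beneficiary in a random week, and for a given beneficiary there are four possibilities. Hence $\Lambda\le\ln4$, whatever the population, horizon and budget. Theorem 4.1 gives at most $(N+1)^{(\ln2)/\delta^2}$ policies such that any policy is matched by one of them, up to a loss of $\delta$ for each stakeholder.

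## 2. Related Work

**Portfolios in MORL and Alignment.** Kim et al. (2025) obtain $O(\ln\kappa/\ln(1/\alpha))$ policies for unweighted $p$-means, where $\kappa$ is the condition number of the rewards. Weighted sums lead to convex coverage sets (Roijers et al., 2013). For weighted sums with an arbitrary bounded regularizer, Kim et al. (2026) give a size bound exponential in $N$, which becomes polynomial if preferences are assumed to be sparse. For the KL regularizer, Theorem 4.5 removes the need for that assumption and also covers nonlinear welfare.

**Portfolios in Optimization.** The approximate Pareto sets of Papadimitriou and Yannakakis (2000) are exponential in the number of objectives. So are the resulting algorithms for MDPs (Chatterjee et al., 2006; Etessami et al., 2008). For convex feasible sets, Compton et al. (2026) remove the dependence on the range of the objectives, while the bound remains exponential in the dimension. Gupta et al. (2025) show that $2^N-1$ solutions can be necessary for weighted sums, using a minimization instance whose values span an exponential range.

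**Covering Numbers.** The closest mathematical precedents lie outside RL. Zhang (2002) bounds sup-norm covering numbers of entropy-constrained linear classes. Once policies are described as in Section 3.4, that bound implies the existence of additive portfolios of size $(N/\delta)^{O((1+\Lambda)/\delta^2)}$. In the tabular case, a quasi-polynomial bound similarly follows from nets for the convex hull of the columns of a matrix (Alon et al., 2014). We have not seen these consequences drawn for MORL, but we do not claim such covering bounds as new. Our contributions are the exact exponents, their attainment by regularized RL, and Theorems 4.4, 4.5 and 5.2.

**Techniques.** Our potential argument belongs to the line of entropy boosting (Kivinen and Warmuth, 1999), the regularity lemma of Trevisan et al. (2009), and private multiplicative weights (Hardt and Rothblum, 2010). The exchange argument for Theorem 4.5 is in the spirit of sparse Frank–Wolfe approximation (Clarkson, 2010). The tabular lower bound is a random coding argument. Theorem 5.2 uses an extraction of disjoint pieces in the style of Kadec and Pełczyński (1962), together with the block argument for Rademacher sums of Montgomery-Smith (1990).

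## 3. Preliminaries

### 3.1 Multi-Objective Reinforcement Learning

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,(R_i)_{i\in[N]})$ has finite state and action spaces, a fixed initial state, and horizon $H$. Rewards lie in $[L,U]$ with $L<U$. When $L>0$, the condition number is $\kappa=U/L$. Policies may be randomized and history dependent, and $\Pi$ denotes the feasible set.

Let $G_i(\tau)$ be the total reward of stakeholder $i$ on trajectory $\tau$. The expected return and the normalized value are
$$V_i(\pi)=\mathbb E_{\tau\sim\pi}[G_i(\tau)],\qquad x_i(\pi)=\frac{V_i(\pi)/H-L}{U-L}\in[0,1].$$

### 3.2 Social Welfare Functions

We call $f:\mathbb R^N_{>0}\to\mathbb R_{\ge0}$ *admissible* if it is nondecreasing and $f(\lambda v)\ge\lambda f(v)$ for all $\lambda\in(0,1)$. Examples include $p$-means with arbitrary weights, generalized Gini welfare, quantiles, and all nonnegative nondecreasing concave functions.

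We evaluate a policy by $f(V(\pi))$, the *scalarized expected return* (SER). The *expected scalarized return* (ESR), $\mathbb E[f(G(\tau))]$, is discussed in Section 5.3.

### 3.3 Portfolios for All Welfare Functions

**Definition 3.1 (Universal portfolio).** Let $0<\delta<\alpha\le1$. A policy $\pi'$ *$(\alpha,\delta)$-covers* $\pi$ if $x_i(\pi')\ge\alpha x_i(\pi)-\delta$ for all $i\in[N]$. A finite set $\Pi'\subseteq\Pi$ is an *$(\alpha,\delta)$-universal portfolio* if every $\pi\in\Pi$ is covered by a member of $\Pi'$.

The choice $\alpha=1$ gives an additive guarantee and allows zero rewards. The purely multiplicative guarantee of Kim et al. (2025) is also a special case.

**Lemma 3.2.** *Let $L>0$, $1/\kappa<\alpha<1$ and $\delta=(1-\alpha)/(\kappa-1)$. A finite $\Pi'\subseteq\Pi$ is $(\alpha,\delta)$-universal if and only if, for every admissible $f$,*
$$\max_{\pi'\in\Pi'}f(V(\pi'))\ \ge\ \alpha\sup_{\pi\in\Pi}f(V(\pi)).$$

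*Proof.* For this $\delta$, covering is equivalent to $V(\pi')\ge\alpha V(\pi)$ coordinatewise, which gives $f(V(\pi'))\ge\alpha f(V(\pi))$. Conversely, given $\pi$, apply the guarantee to $f(v)=\min_i v_i/V_i(\pi)$, whose optimum is at least $1$. ∎

When $\alpha\le1/\kappa$, any single policy is $\alpha$-approximate.

Write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(x\|y)$ for the relative entropy between Bernoulli distributions. The accuracy enters our bounds through
$$\theta=\theta(\alpha,\delta)=\min_{\delta/\alpha<x\le1}\mathrm{kl}(x\,\|\,\alpha x-\delta).\tag{1}$$
Fix a minimizer $\bar x$, which is less than $1$ by Lemma A.1, and set
$$\bar y=\alpha\bar x-\delta,\qquad \eta=\ln\frac{\bar x(1-\bar y)}{\bar y(1-\bar x)}>0.\tag{2}$$

### 3.4 Capacity

**Definition 3.3.** An *outcome model* consists of a finite set $Z$, a distribution $d^\pi$ on $Z$ for each $\pi\in\Pi$, and functions $r_i:Z\to[0,1]$ with $x_i(\pi)=\langle d^\pi,r_i\rangle$. Let $D=\{d^\pi:\pi\in\Pi\}$. The model has *capacity at most $\Lambda$*, with *reference* $\mu$, if $\mathrm{KL}(d\|\mu)\le\Lambda$ for all $d\in D$.

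The least such $\Lambda$ is the Shannon capacity of the channel from policies to outcomes. We take $\Lambda>0$ and delete outcomes with $\mu(z)=0$. Unless stated otherwise, $D$ is compact and convex. In the models below, this holds when $\Pi$ consists of all policies, or of all mixtures of finitely many pre-trained policies.

The following bounds use $\mathrm{KL}(d\|\mu)\le\ln\max_z d(z)/\mu(z)$.

- **State-action pairs.** The outcome is $(s_h,a_h)$ at a uniformly random time $h$. A uniform $\mu$ gives $\Lambda=\ln(|\mathcal S||\mathcal A|)$.
- **Trajectories.** The outcome is $\tau$. Its law under the uniformly random policy gives $\Lambda=H\ln|\mathcal A|$, for any number of states.
- **Restless bandits.** Suppose rewards are averages over arms with $S_0$ states and two actions each. The outcome is a random arm, together with its state and action at a random time. A uniform $\mu$ gives $\Lambda=\ln(2S_0)$.
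- **Discounted MDPs.** The outcome is $(s_h,a_h)$ at a geometric time $h\ge1$. At time $h$, the divergence from the uniformly random policy is at most $h\ln|\mathcal A|$. Joint convexity of $\mathrm{KL}$ gives $\Lambda=\ln|\mathcal A|/(1-\gamma)$ for discount factor $\gamma$.

## 4. Portfolio Algorithms

Our algorithms use an oracle for KL-regularized RL with one scalar reward. Given $g:Z\to\mathbb R$, it returns
$$\mathrm{Oracle}(g)\in\arg\max_{\pi\in\Pi}\ \big\{\langle d^\pi,g\rangle-\mathrm{KL}(d^\pi\|\mu)\big\}.\tag{3}$$
A *committee* is a multiset $J$ of stakeholders. Its reward is $r_J=\sum_{i\in J}r_i$, counted with multiplicity.

### 4.1 Algorithm CommitteePortfolio

> **Algorithm 1: CommitteePortfolio**
>
> **Input:** an outcome model with capacity at most $\Lambda$ and reference $\mu$, and an accuracy $(\alpha,\delta)$.
>
> 1. Compute $\theta$ and $\eta$ from (1) and (2), and set $k=\lceil\Lambda/\theta\rceil-1$.
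> 2. For every committee $J$ with $0\le|J|\le k$, compute $\pi_J=\mathrm{Oracle}(\eta r_J)$.
> 3. Return $\Pi'=\{\pi_J:|J|\le k\}$.

**Theorem 4.1.** *CommitteePortfolio returns an $(\alpha,\delta)$-universal portfolio. Moreover:*

1. *The portfolio size and the number of oracle calls are at most $\binom{N+k}{k}\le(N+1)^k$.*
2. *The exponent satisfies $k<\Lambda/(2\delta\max\{\delta,1-\alpha\})$.*

*In particular, rewards with condition number $\kappa$ admit an $\alpha$-approximate portfolio for all admissible welfare functions with*
$$k<\frac{(\kappa-1)\Lambda}{2(1-\alpha)^2}.$$

We outline the argument here. All remaining proofs are in Appendix A.

**Growing a committee.** Fix a target policy and start with the empty committee. If the committee's policy fails to cover the target, some stakeholder is short-changed, and we add that stakeholder to the committee. We track how far the target is from being optimal for the committee's regularized objective. This gap starts at no more than $\Lambda$, is never negative, and falls by more than $\theta$ with each new member. The process therefore stops within $k$ steps. The algorithm does not know the target, so it tries every committee.

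**Implementing the oracle.** Suppose $\Pi$ contains all policies. In the trajectory model, (3) is solved for committee rewards by soft backward induction in $O(H|\mathcal S|^2|\mathcal A|)$ arithmetic operations. In the state-action model, it is a concave program over the occupancy polytope. An error of $\xi$ in the objective changes each value $x_i$ by at most $\sqrt{\xi/2}$ (Lemma A.2). At fixed accuracy, the running time is thus quasi-polynomial for all tabular MDPs, and polynomial when $H\ln|\mathcal A|$ is bounded.

**Non-convex classes.** A bound of the same form holds without convexity, for instance for deterministic policies.

**Corollary 4.2.** *Let $D$ be arbitrary with capacity at most $\Lambda$, and let $\xi\in(0,1)$. The vectors $x(\pi)$ lie in a union of at most $(2N+1)^{\Lambda/(2\xi^2)}$ sup-norm balls of radius $\xi$. Hence $\Pi$ has a $(1,\delta)$-universal portfolio of size at most $(2N+1)^{2\Lambda/\delta^2}$.*

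**Pruning.** A particular instance may have a much shorter portfolio than the worst case suggests. Greedy set cover, used in this way by Koltun and Papadimitriou (2007) and Kim et al. (2026), then finds one.

**Corollary 4.3.** *Let $\mathrm{OPT}$ be the least size of an $(\alpha,\delta)$-universal portfolio, and let $0<\xi<(\alpha-\delta)/2$. With at most $(N+1)^{\Lambda/(2\xi^2)}$ oracle calls and policy evaluations, one can find an $(\alpha,\delta+2\xi)$-universal portfolio of size at most*
$$\mathrm{OPT}\cdot\Big(1+\frac{\Lambda\ln(N+1)}{2\xi^2}\Big).$$

### 4.2 Random Committees for Large Groups

Decision-makers often compare groups, such as age or income brackets. For $B\subseteq[N]$, let $x_B(\pi)$ be the average of $x_i(\pi)$ over $B$. A *random committee of order $k$* has size uniform on $\{0,\dots,k\}$, and its members are independent and uniform on $[N]$.

**Theorem 4.4.** *Let $\rho\in(0,1]$ and $\xi,\zeta\in(0,1)$. Let $k\ge0$ be an integer with $c:=1-\Lambda/((k+1)\theta)>0$. Draw*
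$$m=\left\lceil\frac{k+1}{c\,\rho^{k}}\left(\Big\lceil\frac{\Lambda}{\xi^2}\Big\rceil\ln\frac2\rho+\ln\frac2\zeta\right)\right\rceil$$
*independent random committees of order $k$. With probability at least $1-\zeta$, every $\pi\in\Pi$ has a drawn committee $J$ such that*
$$x_B(\pi_J)\ge\alpha x_B(\pi)-\delta-\xi\qquad\text{for all }B\text{ with }|B|\ge\rho N.$$

The number $m$ does not depend on $N$. As in Lemma 3.2, the portfolio serves every admissible function of the average returns of any collection of large groups.

For tabular MDPs with fixed $\rho$ and accuracy, the choice $k=\lceil\Lambda/\theta\rceil$ makes $m$ polynomial in $|\mathcal S||\mathcal A|$. When everything except $\rho$ is fixed, $k=\lfloor\Lambda/\theta\rfloor$ gives $m=O(\rho^{-k}\ln(2/\rho))$. This exponent is optimal if $\Lambda/\theta$ is not an integer and $\xi$ is small. To see this, apply Theorem 5.1 with $N=\lfloor1/\rho\rfloor$, so that singletons are large groups, and note that $\theta(\alpha,\delta+\xi)\le\mathrm{kl}(\bar x\|\bar y-\xi)\to\theta$ as $\xi\to0$.

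### 4.3 Alignment with a KL Penalty

In language model alignment, the outcome is a prompt-response pair and $\mu$ is its law under the base model. The objective includes a penalty, so stakeholder $i$ receives
$$u_i(\pi)=x_i(\pi)-\beta\,\mathrm{KL}(d^\pi\|\mu).$$
Here we assume that $\mu$ has full support, and we need no bound on the capacity.

**Theorem 4.5.** *Let $\beta,\delta>0$.*

1. *Let $k=\lceil1/(2\beta\delta)\rceil$, and consider the at most $\binom{N+k-1}{k}\le N^k$ policies $\mathrm{Oracle}(r_J/(\beta k))$ with $|J|=k$. For every $\pi\in\Pi$, one of them, $\pi'$, satisfies $u_i(\pi')\ge u_i(\pi)-\delta$ for all $i$.*
2. *Suppose $\delta\le1/256$, $k_0:=\lfloor1/(128\beta\delta)\rfloor\ge1$ and $N\ge(2k_0)^4$. There is an instance in which any set containing a $\delta$-optimal policy for $\sum_iw_iu_i$, for every probability vector $w$, has at least $N^{k_0/2}$ members.*

Part 1 gives additive error $\delta$ simultaneously for weighted sums, max-min welfare and generalized Gini welfare.

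## 5. Lower Bounds and a Characterization

### 5.1 The Exact Exponent

**Theorem 5.1.** *Fix $0<\delta<\alpha\le1$, and let $\Pi$ contain all policies.*

1. *Fix $\Lambda>0$ and let $k=\lceil\Lambda/\theta\rceil-1$. There is $c>0$ such that, for every $N\ge k$, some MDP with capacity at most $\Lambda$ has no $(\alpha,\delta)$-universal portfolio with fewer than $c\binom Nk$ policies. The worst-case size is therefore $\Theta(N^k)$.*
2. *Let $K(n,N)$ be the worst-case size of a smallest $(\alpha,\delta)$-universal portfolio over MDPs with $|\mathcal S||\mathcal A|\le n$. If $n,N\to\infty$ with $\ln\ln n=o(\ln N)$ and $\ln\ln N=o(\ln n)$, then*
$$\ln K(n,N)=(1+o(1))\,\frac{\ln n\,\ln N}{\theta}.$$
*The lower bound holds for deterministic MDPs.*

In both constructions, any $k$ stakeholders can be raised above a common baseline, but no policy raises more than $O(k)$ of them. Part 2 shows that the quasi-polynomial running time for general tabular MDPs is unavoidable, because the output can be that large.

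### 5.2 Every Environment

We now fix the *environment* $(Z,D)$, which describes the dynamics and the policy class. Let $K_N(\delta)$ be the size of a smallest $(1,\delta)$-universal portfolio, maximized over all rewards $r_1,\dots,r_N:Z\to[0,1]$.

Capacity can overestimate $K_N(\delta)$, because it counts influence that is exerted only on rare events. To correct for this, define
$$C_\varepsilon=\min\big\{\|\nu\|_1:\ \nu\in\mathbb R^Z_{\ge0},\ \|(d-\nu)_+\|_1\le\varepsilon\ \text{ for all }d\in D\big\},$$
$$\Lambda_\delta=\sup_{\delta\le\varepsilon\le1}\varepsilon^2\ln(1+C_\varepsilon).$$
The number $C_0=\sum_z\max_{d\in D}d(z)$ is the coverability coefficient of Xie et al. (2023), written for outcome distributions. The smoothed version $C_\varepsilon$ may ignore mass $\varepsilon$ under each policy.

**Theorem 5.2.** *There are absolute constants $c,c',N_0>0$ such that the following hold for every environment, every $0<\delta\le1/65$ and every $N\ge N_0$.*

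1. *We have*
$$\ln K_N(\delta)\le c'\,\frac{\ln N}{\delta^2}\,\big(1+\Lambda_{\delta/8}\big)\ln^3\frac1\delta.$$
2. *If $\ln|Z|\le\delta^2\sqrt N$, then*
$$\ln K_N(\delta)\ge c\,\frac{\ln N}{\delta^2}\Big(\Lambda_{65\delta}-\ln\frac{2\ln N}{\delta^2}\Big).$$

**Corollary 5.3.** *For a family of environments, the following are equivalent.*

- *For each $\delta>0$, $K_N(\delta)$ is bounded by a polynomial in $N$, uniformly over the family.*
- *For each $\varepsilon>0$, $C_\varepsilon$ is bounded over the family.*

### 5.3 Necessity of the Assumptions

**Proposition 5.4.** *For every even $N$, there are MDPs with $H=|\mathcal A|=2$ in which:*

1. *rewards lie in $\{0,1\}$, and for $\alpha>1/2$ at least $2^{N/2}$ policies are needed to provide $V(\pi')\ge\alpha V(\pi)$ for every $\pi$;*
2. *$\kappa=2$, and a $15/16$-approximate portfolio for all admissible functions under ESR has at least $e^{N/16}$ policies.*

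## 6. Conclusion

With bounded rewards, the number of policies needed to serve every welfare function is governed by how much a policy can influence its outcome. At fixed capacity and accuracy it is polynomial in the number of stakeholders, and regularized RL on small committees attains the exact degree.

The degree is large at fine accuracy, and our lower bounds show that this is unavoidable in the worst case. Short menus must therefore come from the structure of the instance, which pruning exploits, or from a restricted family such as the $p$-means. Determining the exact exponent for weighted sums alone, and the exact constant in Theorem 4.5, remain open.

## A. Omitted Proofs

We use two standard facts about distributions on a finite set.

- **Gibbs inequality.** For every $h:Z\to\mathbb R$, we have $\langle d,h\rangle-\mathrm{KL}(d\|d_0)\le\ln\langle d_0,e^h\rangle$.
- **Pythagorean inequality** (Csiszár, 1975; Cover and Thomas, 2006, Theorem 11.6.1). Let $D$ be compact and convex, let $\nu$ have full support, and let $d_0$ minimize $\mathrm{KL}(\cdot\|\nu)$ on $D$. Then $\mathrm{KL}(d\|\nu)\ge\mathrm{KL}(d\|d_0)+\mathrm{KL}(d_0\|\nu)$ for all $d\in D$.

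### A.1 Proof of Theorem 4.1 and Its Corollaries

Write $\ell(x)=\alpha x-\delta$ and
$$\phi(x,y)=\eta x-\ln\big(1+(e^\eta-1)y\big).$$
For $y\ge0$, the function $\phi$ is jointly convex and strictly decreasing in $y$. The first lemma shows that the single step size $\eta$ works for every violation.

**Lemma A.1.** *The minimum in (1) is attained, every minimizer is less than $1$, and $\theta\ge2\delta\max\{\delta,1-\alpha\}$. If $x\le1$ and $0\le y<\ell(x)$, then $\phi(x,y)>\theta$.*

*Proof.* The function $a(x)=\mathrm{kl}(x\|\ell(x))$ is continuous on $(\delta/\alpha,1]$ and tends to infinity at the left endpoint. Since $0<\ell(1)<1$, its derivative tends to $+\infty$ as $x\to1$. Hence the minimum is attained only in the interior, and $a'(\bar x)=0$.

For $0<y<x$,
$$\mathrm{kl}(x\|y)=\int_y^x\frac{x-t}{t(1-t)}\,dt\ \ge\ \frac{(x-y)^2}{2\min\{x,1/4\}}.$$
At $y=\ell(x)$ we have $x-y=(1-\alpha)x+\delta$. Its square is at least $\delta^2$ and at least $4(1-\alpha)\delta x$. This proves the bound on $\theta$.

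Let $b(x)=\phi(x,\ell(x))$. The Gibbs inequality gives $b\le a$, and substituting (2) gives $b(\bar x)=a(\bar x)=\theta$. Thus $b'(\bar x)=a'(\bar x)=0$. Since $b$ is convex, $b\ge\theta$ on $(\delta/\alpha,1]$. Finally, $0\le y<\ell(x)$ implies $x>\delta/\alpha$ and $\phi(x,y)>b(x)$. ∎

For $g:Z\to\mathbb R$, let $F_g(d)=\langle d,g\rangle-\mathrm{KL}(d\|\mu)$. Let $d_g$ be its maximizer on $D$, and let $\Phi(g)=F_g(d_g)$.

**Lemma A.2.** *For all $g,h:Z\to\mathbb R$,*
$$\Phi(g+h)\le\Phi(g)+\ln\langle d_g,e^h\rangle.$$
*Also, if $d\in D$ satisfies $F_g(d)\ge\Phi(g)-\xi$, then $|\langle d-d_g,r_i\rangle|\le\sqrt{\xi/2}$ for all $i$.*

*Proof.* Up to an additive constant, $F_g(d)$ equals $-\mathrm{KL}(d\|\nu)$ with $\nu\propto\mu e^g$. The Pythagorean inequality therefore gives
$$F_g(d)\le\Phi(g)-\mathrm{KL}(d\|d_g)\qquad(d\in D).$$
For the first claim, add $\langle d,h\rangle$, apply the Gibbs inequality, and maximize over $d$. The second claim follows from Pinsker's inequality. ∎

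Fix a target $\pi\in\Pi$, and define the potential of a committee by
$$\Psi(J)=\Phi(\eta r_J)-F_{\eta r_J}(d^\pi).$$
We write $J+i$ for $J$ with one more copy of $i$.

**Lemma A.3.** *We have $\Psi\ge0$ and $\Psi(\emptyset)\le\Lambda$. For every $J$ and $i$,*
$$\Psi(J+i)\le\Psi(J)-\phi\big(x_i(\pi),x_i(\pi_J)\big).$$

*Proof.* Nonnegativity holds because $\Phi$ is a maximum over $D$. Since $\Phi(0)\le0$, we have $\Psi(\emptyset)\le\mathrm{KL}(d^\pi\|\mu)\le\Lambda$. By Lemma A.2,
$$\Psi(J+i)-\Psi(J)\le\ln\langle d^{\pi_J},e^{\eta r_i}\rangle-\eta x_i(\pi).$$
Now use $e^{\eta t}\le1+(e^\eta-1)t$ for $t\in[0,1]$. ∎

*Proof of Theorem 4.1.*

**Correctness.** Suppose no $\pi_J$ with $|J|\le k$ covers $\pi$. Start from $J_0=\emptyset$. For $t=0,\dots,k$, choose $i$ with $x_i(\pi_{J_t})<\ell(x_i(\pi))$ and set $J_{t+1}=J_t+i$. Lemmas A.1 and A.3 give
$$0\le\Psi(J_{k+1})<\Lambda-(k+1)\theta\le0,$$
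which is a contradiction.

**Size and oracle complexity.** There are $\binom{N+k}{k}$ multisets of size at most $k$, and each costs one oracle call. The bounds on $k$ follow from $k<\Lambda/\theta$, Lemma A.1 and Lemma 3.2. ∎

This proof uses only the triple $(Z,D,r)$, so it applies to any compact convex set of distributions.

*Proof of Corollary 4.2.* The closed convex hull of $D$ has capacity at most $\Lambda$, because $\mathrm{KL}(\cdot\|\mu)$ is convex and continuous. Apply Theorem 4.1 to it with accuracy $(1,\xi)$ and the $2N$ rewards $r_i$ and $1-r_i$. For these rewards, covering means being within $\xi$ in every coordinate. This gives the balls. For the last claim, take $\xi=\delta/2$ and keep one policy of $\Pi$ from each ball that contains one. ∎

*Proof of Corollary 4.3.* Compute a $(1,\xi)$-universal portfolio $\Pi_0$. Replace each member of an optimal portfolio by a member of $\Pi_0$ that covers it. This shows that $\mathrm{OPT}$ members of $\Pi_0$ suffice to $(\alpha,\delta+\xi)$-cover all of $\Pi_0$. Greedy set cover finds such a subset of size at most $\mathrm{OPT}\cdot(1+\ln|\Pi_0|)$. Since $\Pi_0$ is $(1,\xi)$-universal, this subset is $(\alpha,\delta+2\xi)$-universal. ∎

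### A.2 Proof of Theorem 4.4

Say that $\pi'$ *$(\alpha,\delta)$-serves* $\pi$ if $x_B(\pi')\ge\alpha x_B(\pi)-\delta$ whenever $|B|\ge\rho N$.

**Lemma A.4.** *For every $\pi$, the policy of a random committee of order $k$ $(\alpha,\delta)$-serves $\pi$ with probability at least $\lambda:=c\rho^k/(k+1)$.*

*Proof.* Consider the following process, started from $J_0=\emptyset$. If $\pi_{J_t}$ serves $\pi$, stop and set $T=t$. Otherwise choose, by a fixed rule, a large group $B$ that violates the condition, and add a uniformly random member of $B$.

By Lemma A.3 and the convexity of $\phi$, each such step lowers $\Psi$ in conditional expectation by at least $\phi(x_B(\pi),x_B(\pi_{J_t}))$. This exceeds $\theta$ by Lemma A.1. Hence $\theta\sum_{t=0}^k\Pr[T>t]\le\Lambda$, and so $\Pr[T\le k]\ge c$.

The process stops at any given ordered sequence of length $t\le k$ with probability at most $(\rho N)^{-t}$. A random committee is drawn as that sequence with probability $N^{-t}/(k+1)$, which is at least $\rho^k/(k+1)$ times as large. Summing over the stopping sequences of length at most $k$ proves the lemma. ∎

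*Proof of Theorem 4.4.* Apply Lemma A.4 a second time, with accuracy $(1,\xi)$, the corresponding step size, and order $k'=\lceil\Lambda/\xi^2\rceil$. Since $\theta(1,\xi)\ge2\xi^2$, its constant $c$ is at least $1/2$. We obtain a distribution $Q$ on policies such that, for every $\pi$, the policies that $(1,\xi)$-serve $\pi$ have $Q$-mass at least
$$\lambda':=\tfrac12(\rho/2)^{k'}.$$

Call a policy *missed* if none of the $m$ drawn policies $(\alpha,\delta)$-serves it. By Lemma A.4, the expected $Q$-mass of missed policies is at most $e^{-\lambda m}\le\zeta\lambda'$. By Markov's inequality, this mass is less than $\lambda'$ with probability at least $1-\zeta$.

On that event, every $\pi$ is $(1,\xi)$-served by some $\pi''$ that is not missed. A drawn policy $\pi_J$ serving $\pi''$ satisfies $x_B(\pi_J)\ge\alpha(x_B(\pi)-\xi)-\delta$ for all large $B$. Since $\alpha\le1$, the theorem follows. ∎

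### A.3 Proof of Theorem 4.5

**Upper bound.** Fix $\pi$. For $|J|=k$, put $g_J=r_J/(\beta k)$. Then $\beta\Phi(g_J)$ is the maximum of $\frac1k\sum_{j\in J}u_j$ over $\Pi$, so
$$\Gamma(J):=\beta\Phi(g_J)-\frac1k\sum_{j\in J}u_j(\pi)\ \ge0.$$
Choose $J$ minimizing $\Gamma$. Let $\pi'=\mathrm{Oracle}(g_J)$ and $\Delta_i=u_i(\pi')-u_i(\pi)$. Since $\Gamma(J)$ is the average of $\Delta_j$ over $J$, some $j\in J$ has $\Delta_j\ge0$.

Take any $i\in[N]$, and let $J'$ be $J$ with one copy of $j$ replaced by $i$. The function $h=(r_i-r_j)/(\beta k)$ takes values in an interval of length $2/(\beta k)$. Lemma A.2, Hoeffding's lemma and the identity $x_i-x_j=u_i-u_j$ give
$$0\le\Gamma(J')-\Gamma(J)\le\frac{\Delta_i-\Delta_j}{k}+\frac1{2\beta k^2}.$$
Therefore $\Delta_i\ge-1/(2\beta k)\ge-\delta$.

**Lower bound.** Write $k=k_0$. Take one prompt, responses $Z=\{0,1\}^N$, a uniform $\mu$, rewards $r_i(z)=z_i$, and all distributions on $Z$. For a $k$-set $T$, let $w_T=\mathbf 1_T/k$.

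Put $s=1/(2\beta k)$. Since $k\ge1/(256\beta\delta)\ge1/\beta$, we have $s\le1/2$. Using $\ln\cosh s\ge s^2/2-s^4/12$, the optimum for $w_T$ is
$$\beta\ln\mathbb E_\mu e^{\langle w_T,z\rangle/\beta}=\frac12+\beta k\ln\cosh s\ \ge\ \frac12+\frac{23}{24}\cdot\frac1{8\beta k}.$$

Consider a policy with value vector $\frac12\mathbf 1+v$. Subadditivity of entropy and Pinsker's inequality show that its divergence from $\mu$ is at least $2\|v\|_2^2$. Its objective is therefore at most
$$\frac12+\langle w_T,v\rangle-2\beta\|v\|_2^2=\frac12+\frac1{8\beta}\Big(\frac1k-\|w_T-4\beta v\|_2^2\Big).$$
If the policy is $\delta$-optimal for $w_T$, then
$$\|w_T-4\beta v\|_2^2\le\frac1{24k}+8\beta\delta\le\frac1{24k}+\frac1{16k}<\frac1{8k}.$$

If it is also $\delta$-optimal for $w_{T'}$, then $\|w_T-w_{T'}\|_2^2<1/(2k)$, which means $|T'\setminus T|<k/4$. There are at most $2^kN^{k/4}$ such sets $T'$. The number of policies needed is thus at least
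$$\frac{\binom Nk}{2^kN^{k/4}}\ge\Big(\frac{N^{3/4}}{2k}\Big)^k\ge N^{k/2}.\qquad∎$$

### A.4 Proof of Theorem 5.1

We specify rewards in $[0,1]$. An affine map takes them to any interval $[L,U]$. Both parts use a baseline $q\in(0,\bar y)$ and the margin $\gamma=(\bar y-q)/2$. Say that a policy *raises* stakeholder $i$ if $x_i\ge q+\gamma$. Since $\ell(\bar x-\gamma)\ge\bar y-\gamma=q+\gamma$, we have:
$$\text{if }x_i(\pi)\ge\bar x-\gamma,\text{ then every policy covering }\pi\text{ raises }i.\tag{4}$$

**Part 1.** The case $k=0$ is trivial. Otherwise, since $k\theta<\Lambda$, we can choose $q<\bar y$ with $k\cdot\mathrm{kl}(\bar x\|q)\le\Lambda$. Let $H=\lceil1/\gamma\rceil$.

The actions are the $k$-subsets $T$ of $[N]$. From the initial state, action $T$ leads to an absorbing state $z\in\{0,1\}^N$. The bits of $z$ are independent, with mean $\bar x$ on $T$ and mean $q$ elsewhere. Stakeholder $i$ receives $q$ in the initial state and $z_i$ in state $z$.

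Let the outcome be the state at a uniformly random time, and let $\mu$ be its law when all bits have mean $q$. Each action has divergence $(1-1/H)\,k\cdot\mathrm{kl}(\bar x\|q)\le\Lambda$ from $\mu$. By convexity, the same bound holds for every policy.

Action $T$ gives $x_i\ge\bar x-1/H\ge\bar x-\gamma$ for all $i\in T$. By (4), a policy covering it raises all of $T$. On the other hand, every policy has $x_i\ge q$ for all $i$ and $\sum_i(x_i-q)\le k$. It therefore raises at most $k/\gamma$ stakeholders and covers at most $2^{k/\gamma}$ of the actions. This proves the claim with $c=2^{-k/\gamma}$.

**Part 2.** The upper bound is Theorem 4.1 with $\Lambda=\ln n$. For the lower bound, fix $q\in(0,\bar y)$ and $\theta'>\mathrm{kl}(\bar x\|q)$. Set
$$H=\Big\lceil\frac{6\ln n\ln N}{\gamma^2\theta'}\Big\rceil,\qquad A=\Big\lfloor\frac nH\Big\rfloor,\qquad k=\Big\lfloor\frac{\ln A}{\theta'}\Big\rfloor,\qquad b=\Big\lceil\frac{\ln A}{\gamma^2}\Big\rceil.$$
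The growth assumptions give $\ln A=(1-o(1))\ln n$ and $k,b=N^{o(1)}$.

The MDP has $A$ actions and visits states $1,\dots,H$ in order, whatever actions are taken. Draw all rewards $r_i(h,a)$ independently from the Bernoulli distribution with mean $q$. We show that two properties hold with probability $1-o(1)$.

*Every $k$-set can be favored.* Fix a $k$-set $T$. Call action $a$ good at state $h$ if it gives reward $1$ to at least $\bar xk$ members of $T$. By the lower bound on the probability of a type class (Cover and Thomas, 2006, Theorem 11.1.4), this has probability at least
$$\frac1{k+1}\exp\Big(-k\cdot\mathrm{kl}\big(\lceil\bar xk\rceil/k\,\big\|\,q\big)\Big)=e^{-k(\mathrm{kl}(\bar x\|q)+o(1))}.$$
Since $A\ge e^{k\theta'}$, a given state has a good action with probability $1-o(1)$.

Let $\pi_T$ play the first good action, or action $1$ if there is none. This rule treats the members of $T$ symmetrically. For large $n$, each $i\in T$ therefore has expected reward at least $\bar x-\gamma/2$ at each state, and these rewards are independent across states. By Hoeffding's inequality,
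$$\Pr[x_i(\pi_T)<\bar x-\gamma]\le e^{-H\gamma^2/2}\le N^{-3\ln n/\theta'}.$$
A union bound over at most $N^{k+1}$ pairs $(T,i)$ shows that, with probability $1-o(1)$, we have $x_i(\pi_T)\ge\bar x-\gamma$ for all $T$ and all $i\in T$.

*No policy raises $b$ stakeholders.* Fix a set of $b$ stakeholders and an action sequence. Their average reward is the mean of $bH$ independent Bernoulli variables, so it reaches $q+\gamma$ with probability at most $e^{-2bH\gamma^2}$. The union bound over sets and sequences is
$$N^bA^He^{-2bH\gamma^2}\le e^{b(\ln N-H\gamma^2)}=o(1).$$
Every policy is a mixture of action sequences. Outside this event, every set of $b$ stakeholders thus has average value below $q+\gamma$ under every policy.

Fix rewards with both properties. By (4), one policy covers at most $\binom bk$ of the policies $\pi_T$. Hence
$$K(n,N)\ge\binom Nk\Big/\binom bk\ge(N/b)^k,$$
and so $\ln K(n,N)\ge(1-o(1))\ln n\ln N/\theta'$. Taking $q$ close to $\bar y$ allows $\theta'$ to be arbitrarily close to $\theta$. ∎

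### A.5 Proof of Theorem 5.2 and Corollary 5.3

The lower bound rests on the following lemma.

**Lemma A.5.** *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $65\delta\le\varepsilon\le1$ and $Y=\delta^{-2}\ln N$. If $Y\le C\le\min\{C_\varepsilon,e^{\delta^2\sqrt N}\}$, then*
$$\ln K_N(\delta)\ge c\,(\varepsilon/\delta)^2\,\ln N\,\ln(C/Y).$$

*Proof.* **Step 1: disjoint pieces.** Let $M=\lceil C\rceil$. We choose $d_1,\dots,d_M\in D$ in turn. For $j<M$, let $\nu_j=\max(d_1,\dots,d_j)$ pointwise, with $\nu_0=0$. Its mass is at most $j<C_\varepsilon$, so some $d_{j+1}\in D$ satisfies $\|(d_{j+1}-\nu_j)_+\|_1>\varepsilon$. It follows that $\|\max_jd_j\|_1>\varepsilon M$.

Partition $Z$ into sets $Z_1,\dots,Z_M$ according to which $d_j$ is largest. Then $\sum_jd_j(Z_j)>\varepsilon M$. The set $I=\{j:d_j(Z_j)\ge\varepsilon/2\}$ therefore has at least $\varepsilon C/2$ elements.

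**Step 2: many separated mixtures.** Put
$$s=\Big\lceil\frac{\ln N}6\Big\rceil,\qquad g=\Big\lfloor\Big(\frac{\varepsilon}{65\delta}\Big)^2\Big\rfloor\ge1,\qquad t=2sg.$$
Then $32t/\varepsilon^2\le Y\le C$, and in particular $|I|\ge16t/\varepsilon$. For a $t$-subset $B\subseteq I$, define
$$d_B=\frac1t\sum_{j\in B}d_j\in D,\qquad W(B)=\Big\{j\in I:d_B(Z_j)>\frac{\varepsilon}{4t}\Big\}.$$
We have $B\subseteq W(B)$ and $|W(B)|\le4t/\varepsilon$.

Select $t$-subsets greedily, requiring each new set to have at most $t/2$ elements in $W(B')$ for every earlier set $B'$. One earlier set excludes at most a fraction
$$2^t\Big(\frac{4t}{\varepsilon|I|}\Big)^{t/2}\le\Big(\frac{32t}{\varepsilon^2C}\Big)^{t/2}\le(Y/C)^{sg}$$
of all $t$-subsets. The resulting family $\mathcal B$ thus has at least $(C/Y)^{sg}$ members.

**Step 3: separation by random signs.** Suppose $B$ was selected after $B'$, and let $v_j=d_B(Z_j)-d_{B'}(Z_j)$ for $j\in[M]$. At least $sg$ indices lie in $B\setminus W(B')$, and each of them has $v_j\ge\varepsilon/(4t)$. Form $s$ disjoint blocks of $g$ such indices.

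Let $\sigma\in\{\pm1\}^M$ be uniform. The sum $X=\sum\sigma_jv_j$ over one block is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $X\ge\frac12\sqrt{\mathbb EX^2}$ with probability at least $3/32$. The sum outside the blocks is nonnegative with probability at least $1/2$. By independence, with probability at least $p=\frac12(3/32)^s$,
$$\sum_{j=1}^M\sigma_jv_j\ \ge\ s\cdot\frac{\sqrt g}{2}\cdot\frac{\varepsilon}{4t}=\frac{\varepsilon}{16\sqrt g}>4\delta.\tag{5}$$

Draw $\lfloor N/2\rfloor$ independent sign vectors. Since $\ln(32/3)/6<0.4$, we have $\lfloor N/2\rfloor p\ge N^{0.6}/64$. The number of pairs in $\mathcal B$ is at most $M^{2t}\le e^{8s\sqrt N}$, because $\ln M\le2\delta^2\sqrt N$ and $g\le\delta^{-2}$. For $N\ge N_0$, a union bound yields a choice of sign vectors such that every pair satisfies (5) for at least one of them.

**Step 4: rewards.** For each chosen $\sigma$, create two stakeholders with rewards $(1+\sigma_j)/2$ and $(1-\sigma_j)/2$ on $Z_j$. If $N$ is odd, give the last stakeholder a constant reward. The values of each such pair sum to $1$, so a policy covering $d_B$ is within $\delta$ of it in every coordinate. By (5), any two mixtures from $\mathcal B$ differ by more than $2\delta$ in some coordinate. Hence $K_N(\delta)\ge|\mathcal B|$. Finally, $sg\ge\frac1{12}(\varepsilon/(65\delta))^2\ln N$. ∎

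*Proof of Theorem 5.2.*

**Upper bound.** Let $m=\lceil\log_2(4/\delta)\rceil$ and $\varepsilon_j=2^{-j}$ for $j\in[m]$, so that $\delta/8<\varepsilon_m\le\delta/4$. Let $\nu_j$ attain $C_{\varepsilon_j}$. Split each $d\in D$ into layers by setting
$$e_0=d,\qquad d_j=\min(e_{j-1},\nu_j),\qquad e_j=e_{j-1}-d_j.$$
Since $0\le e_j\le(d-\nu_j)_+$, we have $\|e_j\|_1\le\varepsilon_j$. Thus $d=\sum_{j=1}^md_j+e_m$, where $d_j\le\nu_j$ and $\|d_j\|_1\le2\varepsilon_j$.

Complete $d_j/(2\varepsilon_j)$ to a probability distribution by putting its missing mass on a dummy outcome with reward $0$. As $d$ varies, these distributions are all dominated by one measure of mass $1+C_{\varepsilon_j}/(2\varepsilon_j)$. Their capacity is therefore at most $\ln(1+C_{\varepsilon_j})+\ln(1/\varepsilon_j)$. Apply Corollary 4.2 to them with radius $\xi_j=\delta/(8m\varepsilon_j)<1$.

Scale the centers for layer $j$ by $2\varepsilon_j$, and add one center from each layer. Every vector $x(\pi)$ is within
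$$\sum_j2\varepsilon_j\xi_j+\varepsilon_m\le\delta/2$$
of such a sum. Keeping one policy from each nonempty ball of radius $\delta/2$ gives a $(1,\delta)$-universal portfolio. The logarithm of its size is at most
$$\ln(2N+1)\sum_{j=1}^m\frac{32m^2\varepsilon_j^2}{\delta^2}\Big(\ln(1+C_{\varepsilon_j})+\ln\frac1{\varepsilon_j}\Big)\le\frac{32m^3}{\delta^2}\big(\Lambda_{\delta/8}+1\big)\ln(2N+1).$$

**Lower bound.** Fix $\varepsilon\in[65\delta,1]$. We claim that
$$\ln K_N(\delta)\ge c\,\delta^{-2}\ln N\,\big(\varepsilon^2\ln(1+C_\varepsilon)-\ln(2Y)\big).$$
If $C_\varepsilon<Y$, the right side is nonpositive. Otherwise, since $C_\varepsilon\le|Z|\le e^{\delta^2\sqrt N}$, Lemma A.5 applies with $C=C_\varepsilon$. The claim then follows from $1+C_\varepsilon\le2C_\varepsilon$. Take the supremum over $\varepsilon$. ∎

*Proof of Corollary 5.3.* If every $C_\varepsilon$ is bounded over the family, use Theorem 5.2(1) and $\Lambda_{\delta/8}\le\ln(1+C_{\delta/8})$. Conversely, suppose $C_\varepsilon$ is unbounded for some $\varepsilon\in(0,1)$, and let $\delta=\varepsilon/65$. For each large $N$, choose an environment with $C_\varepsilon\ge e^{\delta^2\sqrt N}$. Lemma A.5 gives $\ln K_N(\delta)=\Omega(\sqrt N\ln N)$, which exceeds every polynomial bound on $K_N(\delta)$. ∎

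### A.6 Proof of Proposition 5.4

Let $N=2n$, and index the stakeholders by $(j,b)\in[n]\times\{0,1\}$. The first step moves to a uniformly random state $j\in[n]$, where the policy chooses $b\in\{0,1\}$ with conditional probability $\pi(b\mid j)$.

**Part 1.** Choosing $b$ in state $j$ gives reward $1$ to stakeholder $(j,b)$, and all other rewards are $0$. Consider the deterministic policy given by $\sigma\in\{0,1\}^n$. Any $\pi'$ with $V(\pi')\ge\alpha V(\sigma)$ has $\pi'(\sigma_j\mid j)>1/2$ for all $j$. Thus $\pi'$ determines $\sigma$, and $2^n$ policies are needed.

**Part 2.** Choosing $b$ in state $j$ gives reward $1$ to stakeholder $(j,b)$, and all other rewards are $2$. For $\sigma\in\{0,1\}^n$, let $f_\sigma(v)=\min_jv_{(j,\sigma_j)}$, which is admissible. The ESR of $\pi$ is
$$4-\frac1n\sum_j\pi(\sigma_j\mid j),$$
and the optimum is $4$. A $15/16$-approximation therefore requires the average in this expression to be at most $1/4$.

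For a fixed $\pi$ and a uniformly random $\sigma$, the terms of the average are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, the requirement holds with probability at most $e^{-n/8}$. Hence at least $e^{N/16}$ policies are needed. ∎
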